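# The Complexity of Choosing and Learning the Diagonal Shift of Incomplete Cholesky Preconditioners

Claude

*Autonomous unpublished manuscript*

## Abstract

Incomplete Cholesky factorization can break down on a positive definite matrix $A$, and the standard remedy is to factor $A+\alpha I$ instead. Arisaka and Li proposed learning the shift $\alpha$ so as to minimize the number of conjugate gradient iterations. We ask what the set of successful shifts looks like and what its shape implies for such learning. For five-point matrices, it is a half-line. For nine-point matrices of order $N$, it can have $2^{\Theta(N)}$ components, even with constant bandwidth and condition number below $100$. We prove that it is NP-hard to distinguish systems whose best shift needs $O(\log(1/\epsilon))$ iterations from systems on which every shift needs $\Omega(N)$. This gap is optimal up to a constant factor at fixed tolerance $\epsilon$. We also show that learning a single shift to within a constant factor of the best one takes $N^2$ training tasks in the worst case, up to a logarithmic factor.

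## 1 Introduction

Simulation and design often produce long sequences of related linear systems, so it pays to tune the solver. A widely used solver for positive definite systems is the conjugate gradient method preconditioned by an incomplete Cholesky factorization (ICCG). The factorization exists for M-matrices [12], but in general it can meet a nonpositive pivot [6]. Manteuffel [11] showed that a large enough diagonal shift prevents this. Large shifts weaken the preconditioner, so codes look for a small one by restarting the factorization with adjusted shifts [10, 15, 16].

Solver parameters can also be learned from data. Arisaka and Li [1] train a *meta-solver*, a map from tasks to parameters, to minimize the iteration count. One of their applications is the ICCG shift. Their loss pushes the shift upward after a breakdown, and their baselines are a constant shift fitted to the training tasks and a brute-force search on each task. Khodak et al. [7] prove regret bounds for learning a different scalar, the relaxation factor of SOR and of SSOR-preconditioned conjugate gradients. General sample bounds for learned numerical algorithms are developed in [3], following [4].

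The rules used for the shift are natural if a threshold separates breakdown from success. Is there such a threshold, and if not, how hard is it to choose this one number? To our knowledge, no earlier work determines how disconnected the successful shifts can be, or gives computational or statistical lower bounds for choosing among them. Our contributions are the following.

1. In Section 2, we show that a threshold exists for triangle-free sparsity patterns. We also give a $7\times7$ matrix whose factorization succeeds without a shift and fails with one.
2. In Section 3, we construct banded nine-point matrices whose successful small shifts encode exactly the satisfying assignments of a given Boolean formula.
3. In Section 4, we derive bounds on the number of components, the achievable approximation ratio, and the number of training tasks. Each lower bound has a matching upper bound, up to a logarithmic factor in the last case.

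Several ingredients have precedents. Encoding assignments in a single number is the idea behind hardness results for univariate polynomials [13, 14]. One-parameter clustering algorithms with linear pseudo-dimension appear in [2]. We also use the interval covering argument of one-dimensional dynamics [8] and the signed four-cycle of Kershaw's breakdown example [6]. The cancellation along this cycle is known in physics as caging [17]. The new step is to realize a chaotic map inside the factorization of a well-conditioned matrix, although the shift perturbs every pivot, while keeping the preconditioner well conditioned.

## 2 Problem Formulation and Analysis of Current Approaches

All proofs are given in the appendices.

### 2.1 Formulation of Shift Selection

A task is a pair $\tau=(A,f)$, where $A\in\mathbb R^{N\times N}$ is symmetric positive definite and $f\ne0$. Write $i\sim j$ if $i\neq j$ and $a_{ij}\ne0$. For a shift $\alpha\ge0$, the zero-fill incomplete Cholesky factorization computes, for $i=1,\dots,N$,

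$$
d_i=a_{ii}+\alpha-\sum_{k<i,\ k\sim i}\frac{u_{ki}^2}{d_k},
\qquad
u_{ij}=a_{ij}-\sum_{k<i,\ k\sim i,\ k\sim j}\frac{u_{ki}u_{kj}}{d_k}
\quad (j>i,\ j\sim i).
\tag{1}
$$

It *succeeds* if all pivots $d_i$ are positive, and *breaks down* otherwise. Let $S(A)\subset[0,\infty)$ be the set of successful shifts. For $\alpha\in S(A)$, the preconditioner is $M=LDL^T$. Here $D=\operatorname{diag}(d_i)$, and $L$ is unit lower triangular with $L_{ji}=u_{ij}/d_i$ on the pattern of $A$.

Let $\mathcal L_\epsilon(\tau;\alpha)$ be the number of ICCG iterations, started from zero, needed to reach $\|f-A\hat u\|\le\epsilon\|f\|$. As in [1], a breakdown counts as $N$ iterations. We work in exact arithmetic with $0<\epsilon\le1/10$, so $1\le\mathcal L_\epsilon\le N$.

A *nine-point matrix* is indexed by a rectangular grid, ordered row by row. It couples only points that differ by at most one in each coordinate. Our grids have $n$ rows and $18$ columns, so $N=18n$ and the bandwidth is at most $19$.

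### 2.2 Analysis of the Approach of Threshold Search

The following elementary observation covers five-point stencils in any ordering.

**Proposition 2.1.** *If the graph of $A$ has no triangle, then $S(A)$ is a half-line containing $\max_i a_{ii}$.*

In this case, bisection locates the threshold with one trial factorization per bit. With triangles, the off-diagonal entries in (1) also depend on $\alpha$, and the conclusion fails.

#### 2.2.1 A Counter-example

Consider

$$
A=\begin{pmatrix}
1&4&4&3&0&0&0\\
4&48&0&36&0&0&0\\
4&0&48&36&0&0&0\\
3&36&36&145&100&100&0\\
0&0&0&100&400&0&300\\
0&0&0&100&0&400&-300\\
0&0&0&0&300&-300&601
\end{pmatrix}.
$$

The indices $2,3,5,6$ form a positive diagonal block. Its Schur complement is $\left(\begin{smallmatrix}1/3&-3\\-3&41\end{smallmatrix}\right)\oplus(151)$, so $A$ is positive definite.

At $\alpha=0$, the pivots are $1,32,32,100,300,300,1$. At $\alpha=1$, the first four are $2,41,41,8003/82$. Then

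$$
d_5=d_6=401-\frac{820000}{8003}<299,
\qquad
d_7=602-\frac{180000}{d_5}<0.
$$

Thus $0\in S(A)$ and $1\notin S(A)$. Raising $d_1$ lowers $d_4$, and the signed cycle on the last four vertices turns this decrease into a breakdown.

## 3 Encoding Boolean Formulas in One Shift

We now iterate the mechanism of the counter-example. All matrices in this section have unit diagonal, so the shifts $A+\alpha I$ and $A+\alpha\operatorname{diag}(A)$ coincide. We describe the matrices as weighted graphs and write $s=1+\alpha$.

### 3.1 Building Blocks

Each block has a first vertex, its *entry*, and a last vertex, its *exit*. Blocks are concatenated by identifying an exit with the next entry. Suppose that the entry has pivot $x$, and put $w_\alpha(x)=s-1/(16x)$. The formulas below follow from (1).

- A **wire** is a single edge, of weight $1/4$ unless stated otherwise. With this weight, its exit pivot is $w_\alpha(x)$.
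- A **fold** has two nonadjacent *wings*, each joined to the entry and the exit with weight $1/4$. A *chord* of weight $\chi$ joins the entry to the exit. The wing pivots are $w_\alpha(x)$, and the exit pivot is
$$
g^\chi_\alpha(x)=s-\frac{\chi^2}{x}-\frac{(1-\chi/x)^2}{8\,w_\alpha(x)}.
\tag{2}
$$
- A **diamond** of weight $b$ has two nonadjacent wings and no chord. The wings are joined to the entry with weight $1/4$, and to the exit with weights $b$ and $-b$. Their pivots are $w_\alpha(x)$, and the exit pivot is $s-2b^2/w_\alpha(x)$.

The pivot values $\ell=7/52$ and $h=15/16$ will represent false and true. With $y=16x$, direct calculation gives

$$
g_0^{1/16}(x)=\frac78+\frac1{256x},
\qquad
g_0^{1/8}(x)=\frac78+\frac{y-2}{8y(y-1)}
=g_0^{1/8}(h)+\frac{(15-y)(13y-28)}{1680\,y(y-1)}.
\tag{3}
$$

The first fold is decreasing. The second takes equal values at $\ell$ and $h$, and larger values between them.

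**Cells.** A cell consists of a fold with chord $1/8$, three wires, a diamond of weight $b$, and a wire of small weight $\eta$. We place it on the grid as follows, in (row, column) coordinates.

| Part | Positions |
|---|---|
| Fold: entry, wings, exit | $(0,0)$; $(0,1),(1,-1)$; $(1,0)$ |
| Exits of the three wires | $(2,1),(3,0),(4,-1)$ |
| Diamond: wings, exit | $(5,-2),(5,0)$; $(6,-1)$ |
| Entry of the next cell | $(7,0)$ |

We count the first ten vertices as belonging to the cell. The pivots at the diamond's wings, at its exit, and at the next entry are respectively

$$
z_\alpha(x)=w_\alpha^{\circ4}\big(g_\alpha^{1/8}(x)\big),
\qquad
\phi_\alpha(x)=s-\frac{2b^2}{z_\alpha(x)},
\qquad
F_\alpha(x)=s-\frac{\eta^2}{\phi_\alpha(x)}.
\tag{4}
$$

**Chains.** The chain $Z_j$ consists of a wire from $(-1,-1)$ to $(0,0)$, followed by $j$ cells, and ends at $(7j,0)$. Its *states* are the pivots at the points $(7i,0)$:

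$$
x_0(\alpha)=s-\frac1{16s},\qquad x_{i+1}(\alpha)=F_\alpha(x_i(\alpha)).
$$

Note that $x_0(0)=h$, and that $Z_j$ is a leading principal submatrix of $Z_{j+1}$.

**Readers.** A reader tests a clause with three literals. Its inputs are $(0,0)$, $(0,6)$ and $(0,12)$. Each input is joined to the point directly below it, by a wire for a positive literal and by a fold with chord $1/16$ for a negated literal. Folds are placed as in a cell. We then add wires along the paths

$$
\begin{aligned}
&(1,0),(2,1),(3,2),(4,3),(5,4),(6,5),(7,6),(8,7);\\
&(1,6),(2,7),(3,6),(4,5),(5,4);\\
&(1,12),(2,13),(3,12),(4,11),(5,10),(6,9),(7,8),(8,7).
\end{aligned}
$$

The reader ends with a diamond with entry $(8,7)$, wings $(9,6),(9,8)$, and exit $(10,7)$.

### 3.2 Reading Bits from the Shift

For $\delta>0$, put

$$
I_0=[\ell-\delta,\ell+\delta],\qquad I_1=[h-\delta,h+\delta],\qquad W=[\ell-\delta,h+\delta].
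$$

We call $[\ell+\delta,h-\delta]$ the *gap*. If $\delta\le1/104$, then $W\subset[1/8,31/32]$.

**Lemma 3.1.** *There are $\delta\in(0,1/104]$, $\alpha_0\in(0,1]$, and a rational diamond weight $b'$ with $0<2b'^2<15/16$ for each of the eight readers, such that the following holds. Let $\alpha\in[0,\alpha_0]$, and let the input pivots lie in $I_{\sigma_1},I_{\sigma_2},I_{\sigma_3}$. If these bits falsify the clause, the reader breaks down. Otherwise all its pivots exceed a positive absolute constant.*

**Lemma 3.2.** *There are rational $b,\eta$ with $0<2b^2<15/16$ and $0<\eta\le1/100$, an integer $r\ge1$, and $\alpha_1\in(0,\alpha_0]$ such that $\phi_0(h)>0$, $F_0(h)=h$, and the following hold for all $\alpha\in[0,\alpha_1]$.*

- *(a) For $x\in W$, the first nine pivots of the cell are at least $1/8$.*
- *(b) We have $\phi_\alpha<0$ at both endpoints of $W$, and the cell breaks down for every $x\notin W$.*
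- *(c) On the gap, $\phi_\alpha>0$ and $F_\alpha>h+\delta$.*
- *(d) If $x,x'\in I_1$ and $F_\alpha(x),F_\alpha(x')\in W$, then $|F_\alpha(x)-F_\alpha(x')|\ge2|x-x'|$.*
- *(e) We have $x_0(\alpha)\in I_1$ and $|x_1(\alpha)-x_0(\alpha)|\ge\alpha^r$.*

These constants are fixed from now on. Given positive integers $k$ and $v$, put $K=C_0k$ and $m=K+v+2$, where $C_0$ is a sufficiently large absolute integer. A shift $\alpha\in[0,\alpha_1]$ *has code* $\sigma\in\{0,1\}^v$ if $Z_m$ succeeds at $\alpha$ and

$$
x_{K+i}(\alpha)\in I_{\sigma_i}\qquad(i=1,\dots,v).
$$

A shift has at most one code, because $I_0$ and $I_1$ are disjoint.

**Lemma 3.3.**

- *(a) Every $\alpha\in S(Z_m)\cap[0,\alpha_1]$ has a code, and the code is locally constant on this set. For rational $\alpha$, it can be computed in time polynomial in $m$ and the bit length of $\alpha$.*
- *(b) Every $\sigma\in\{0,1\}^v$ is the code of a dyadic shift $\alpha_\sigma\in(0,2^{-k}]$ with $O(k+v)$ bits. At this shift, all pivots of $Z_m$ are at least $\eta^2/2$.*

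### 3.3 From Formulas to Tasks

Let $\Gamma$ be a formula in conjunctive normal form with $v$ variables and $q\ge1$ clauses. Each clause has three literals, with repetitions allowed.

For a clause on the variables $i_1,i_2,i_3$, take separate chains $Z_{K+i_1},Z_{K+i_2},Z_{K+i_3}$ and translate them so that they end at the inputs of its reader. Stack these clause blocks and one copy of $Z_m$ vertically, separated by empty rows. They fit in columns $-2,\dots,13$ and in $(q+1)(7m+13)$ rows.

Let $G$ be the resulting matrix on a grid with $n$ rows and columns $-2,\dots,15$, where unused points are isolated. Let $A$ be obtained from $G$ by placing the Poisson matrix

$$
T=\operatorname{tridiag}(-\tfrac12,1,-\tfrac12)\in\mathbb R^{n\times n}
$$

along column $15$. The off-diagonal entries of $G$ and $A$ come from a fixed finite set of rationals. Any two used points that are grid neighbors are joined by an edge. Hence (1) gives the same factorization if it is run on the full nine-point pattern.

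**Proposition 3.4.** *There are absolute constants $c\in(0,1]$ and $C,C_1\ge1$ with the following property. Suppose that*

$$
C_1q(k+v)\le n\le2^{k/3},
\tag{5}
$$

*and let $\tau_\Gamma=(A,\mathbf 1)$. Then $G$ and $A$ are positive definite, $G$ has condition number below $100$, and $S(G)=S(A)$. Moreover:*

- *(a) A shift $\alpha\in[0,\alpha_1]$ lies in $S(A)$ if and only if it has a code that satisfies $\Gamma$.*
- *(b) If $\sigma$ satisfies $\Gamma$, then $\mathcal L_\epsilon(\tau_\Gamma;\alpha_\sigma)\le C\log(1/\epsilon)$.*
- *(c) If $\alpha>\alpha_1$, then $\mathcal L_\epsilon(\tau_\Gamma;\alpha)\ge cN$.*

The readers reject wrong small shifts, and the Poisson block makes large shifts slow. In particular,

$$
\mathcal L_\epsilon(\tau_\Gamma;\alpha)<cN
\quad\Longrightarrow\quad
\alpha\text{ has a code that satisfies }\Gamma.
\tag{6}
$$

## 4 Consequences for Meta-solvers

### 4.1 The Set of Successful Shifts

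**Theorem 4.1.** *For every positive definite matrix of order $N$, the set of successful shifts has at most $2^N$ components. For all large $N=18n$, there is a nine-point matrix $G$ with unit diagonal and condition number below $100$ such that $0\in S(G)$ and $S(G)$ has $2^{\Omega(N)}$ components.*

Compared with Proposition 2.1, the passage from five to nine points takes us from one component to the largest possible order of growth. The matrix $G$ does not even need a shift.

### 4.2 Generating a Shift for Each Task

**Theorem 4.2.** *Fix $\epsilon\le1/10$, and put $c_\epsilon=c/(2C\log(1/\epsilon))$. The following hold for large positive definite nine-point matrices with unit diagonal and entries from a fixed finite set, with $f=\mathbf 1$.*

- *(a) It is NP-hard to distinguish $\min_\alpha\mathcal L_\epsilon(\tau;\alpha)\le C\log(1/\epsilon)$ from $\min_\alpha\mathcal L_\epsilon(\tau;\alpha)\ge cN$.*
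- *(b) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time meta-solver $\Psi$ with rational output guarantees*
$$
\mathcal L_\epsilon(\tau;\Psi(\tau))\le c_\epsilon N\,\min_\alpha\mathcal L_\epsilon(\tau;\alpha).
\tag{7}
$$
*The same holds for polynomial-size circuits unless $\mathrm{NP}\subset\mathrm{P/poly}$.*
- *(c) Assume the exponential time hypothesis [5], so that 3-SAT on $v$ variables has no $2^{o(v)}$-time algorithm. Restrict the minimum in (7) to $2^{-p}\mathbb Z\cap[0,1]$, where $p$ is part of the input. Then (7) cannot be achieved in time $2^{o(p)}N^{O(1)}$.*
- *(d) For every fixed rational $\gamma\in(0,1)$, it is NP-hard to distinguish $\inf S(G)\le2^{-N^{1-\gamma}}$ from $\inf S(G)\ge\alpha_1$, even when $G$ has condition number below $100$.*

We draw three conclusions. First, every shift is within a factor $N$ of optimal, so (b) is tight up to a constant. Second, the circuit statement covers neural meta-solvers of polynomial size and precision, however long they are trained. Third, (c) shows that the exponential dependence on precision in a brute-force search is unavoidable in general.

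### 4.3 Learning a Constant Shift

A constant meta-solver returns the same shift for all tasks. For a distribution $P$ on tasks of order $N$, put

$$
R(\alpha)=\mathbb E_{\tau\sim P}\,\mathcal L_\epsilon(\tau;\alpha),\qquad R^*=\inf_\alpha R(\alpha).
$$

A learner receives $t$ independent tasks and returns a shift $\hat\alpha$. The *pseudo-dimension* is the largest number of tasks, each with its own threshold, on which the losses realize every pattern of threshold comparisons as $\alpha$ varies.

**Theorem 4.3.** *Fix $\epsilon\le1/10$, and let $N=18n$ be large. There are absolute constants $c',C'>0$ such that the following hold.*

- *(a) The class $\{\mathcal L_\epsilon(\cdot\,;\alpha):\alpha\ge0\}$ has pseudo-dimension $\Theta(N)$.*
- *(b) For every learner and every $t\ge1$, some distribution on nine-point tasks satisfies*
$$
R^*\le C\log(1/\epsilon),\qquad \mathbb E\,R(\hat\alpha)\ge c'N\min\{1,N/t\}.
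$$
- *(c) For every distribution and every $t\ge2$, a minimizer of the empirical loss satisfies*
$$
\mathbb E\,R(\hat\alpha)\le2R^*+C'\,\frac{N^2\log t}{t}.
$$

Thus a constant-factor guarantee needs $\Omega(N^2)$ tasks, and $O(N^2\log N)$ tasks suffice. Part (b) allows randomized learners with unlimited computing power.

## 5 Conclusion

We studied the set of shifts for which incomplete Cholesky factorization succeeds. It is a half-line for triangle-free patterns, but for nine-point patterns it can encode an arbitrary 3-SAT instance. This settles the worst-case approximability of the shift and, up to a logarithm, the number of tasks needed to learn a near-optimal constant shift.

The results concern the zero-fill factorization in exact arithmetic. The constants $\alpha_1$ and $c$ are small and have not been optimized. We make no claim that the elasticity problems of [1] are hard. A guarantee for learned shifts on such problems must, however, use more than positive definiteness, scaling and locality of the stencil.

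## A Proofs in Section 2

**Proof of Proposition 2.1.** Without triangles, $u_{ij}=a_{ij}$, and so

$$
d_i=a_{ii}+\alpha-\sum_{k<i}\frac{a_{ki}^2}{d_k}.
$$

By induction on $i$, increasing a successful shift increases every pivot.

Now let $\alpha=\max_i a_{ii}$, and assume that $d_k>a_{kk}$ for $k<i$. The earlier neighbors of $i$ are mutually nonadjacent. Positive definiteness of the principal submatrix on these neighbors and $i$ therefore gives $\sum_{k<i}a_{ki}^2/a_{kk}<a_{ii}$. Hence $d_i>\alpha\ge a_{ii}$, which completes the induction. ∎

## B Proofs in Section 3

### B.1 Readers and Cells

**Proof of Lemma 3.1.** Take $\alpha=0$ and input pivots in $[1/8,1]$. By (3), the fold wings and the points directly below the inputs have pivots in $[1/2,1]$. The pivot below an input is strictly increasing in that input for a positive literal, and strictly decreasing for a negated one.

Each later vertex, up to and including the diamond's wings, has pivot $1-\sum 1/(16d)$. The sum runs over the pivots $d$ of its one or two earlier neighbors. These pivots lie in $[3/4,15/16]$ and are strictly increasing in each $d$.

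Consequently, among the eight inputs in $\{\ell,h\}^3$, the wing pivot $z$ of the diamond has its unique minimum at the falsifying input. Choose a rational $b'$ with $2b'^2$ strictly between the smallest and second smallest values of $z$. The last pivot $1-2b'^2/z$ is then negative at the falsifying input and positive at the other seven. There are finitely many readers and inputs, so continuity gives $\delta$ and $\alpha_0$. ∎

**Proof of Lemma 3.2.** At $\alpha=0$ and for $x\in W$, the second through ninth pivots are at least $1/2$. The number $z^*=z_0(h)$ is rational and at most $15/16$. For a rational $t\in(0,\sqrt{z^*/2})$, put

$$
\eta=\frac14\cdot\frac{z^*-2t^2}{z^*+2t^2},\qquad b=\frac{2tz^*}{z^*+2t^2}.
$$

Then $16\eta^2+2b^2/z^*=1$. It follows that $0<2b^2<15/16$, $\phi_0(h)=16\eta^2$ and $F_0(h)=h$.

Let $t$ increase to $\sqrt{z^*/2}$. Then $\eta\to0$, and $\phi_0\to1-z^*/z_0(\cdot)$ in $C^1(W)$. Since $w_0'>0$, formula (3) shows that this limit is negative at the endpoints of $W$ and positive on the gap. Its derivative is negative on $I_1$, because $(y-2)/(y(y-1))$ has negative derivative for $y>2+\sqrt2$. In particular, $F_0\to1$ uniformly on the gap.

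We can therefore fix $t$ so that $\eta\le1/100$ and, at $\alpha=0$,

$$
\phi_\alpha<0\text{ on }\partial W,\qquad
\phi_\alpha>0\text{ and }F_\alpha>h+\delta\text{ on the gap},\qquad
\partial_x\phi_\alpha<-2048\,\eta^2\text{ on }I_1.
$$

By compactness, these inequalities and (a) hold for all $\alpha$ in some interval $[0,\alpha_1]$. This proves (a), (c), and the first part of (b).

For the rest of (b), put $\xi=1/x$. The entry and the wings of the fold have positive pivots exactly when $0<\xi<16s$. On this interval, (2) equals

$$
s-\chi^2\xi-\frac{(1-\chi\xi)^2}{8(s-\xi/16)}.
$$

This is concave in $\xi$, because $(a,d)\mapsto a^2/d$ is convex for $d>0$. If the remainder of the cell succeeds for one value of the fold's exit pivot, it succeeds for all larger values. The successful $\xi$, and hence the successful $x$, therefore form an interval. This interval contains the gap and omits both endpoints of $W$, so it lies in $W$.

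For (d), formula (4) gives

$$
F_\alpha(x)-F_\alpha(x')
=\eta^{-2}\,(s-F_\alpha(x))\,(s-F_\alpha(x'))\,\big(\phi_\alpha(x)-\phi_\alpha(x')\big).
$$

Both factors $s-F_\alpha$ are at least $1/32$, so the derivative bound proves (d).

Finally, $x_1-x_0$ is a rational function of $\alpha$ that is regular at zero. It is not identically zero, since it equals $(1/16-\eta^2)/s+o(1/s)$ as $s\to\infty$. Choose $r$ larger than its order of vanishing at zero. Since $x_0(0)=h$, decreasing $\alpha_1$ gives (e). ∎

### B.2 Codes

**Proof of Lemma 3.3.** We begin with a regularity estimate. If $x_j,x_{j+1}\in W$, then

$$
\phi_\alpha(x_j)=\frac{\eta^2}{s-x_{j+1}}\ge\frac{\eta^2}{2}.
\tag{8}
$$

The set $\{(\alpha,x)\in[0,\alpha_1]\times W:\phi_\alpha(x)\ge\eta^2/2\}$ is compact, and no denominator in the definition of $F$ vanishes on it. Both partial derivatives of $F$ are therefore bounded on a fixed neighborhood of this set.

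*(a)* If $Z_m$ succeeds, then $x_0,\dots,x_{m-1}\in W$ by Lemma 3.2(b). By Lemma 3.2(c), the states $x_0,\dots,x_{m-2}$ avoid the gap, so a code exists. It is locally constant by continuity.

To compute it, iterate $F_\alpha$ and round each state to $O(m)$ bits. By the regularity estimate, each step amplifies the existing error by at most a constant factor. A suitable precision thus keeps the computed states in the above neighborhood and within $1/4$ of the true states. This distinguishes $I_0$ from $I_1$.

*(b)* Call a closed interval $J\subset[0,\alpha_1]$ *$j$-good* if, throughout $J$, the chain $Z_j$ succeeds and $x_0,\dots,x_j\in W$. We use the following standard fact. If the image of an interval under a continuous function contains a compact interval $I$, then some closed subinterval is mapped onto $I$, with endpoints mapped to endpoints.

*Step 1: prescribing one bit.* Let $J$ be $j$-good, and suppose that $x_j(J)\supset I_e$ with $e\in\{0,1\}$. We claim that $J$ contains a $(j+1)$-good interval $J'$ with

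$$
x_j(J')\subset I_e,\qquad x_{j+1}(J')=W.
$$

Pass to a subinterval that $x_j$ maps onto $I_e$, endpoints to endpoints. On it, $\phi_\alpha(x_j(\alpha))$ is continuous by Lemma 3.2(a). At one end, $x_j$ lies in the gap, so $\phi>0$ and $x_{j+1}>h+\delta$. At the other end, $x_j\in\partial W$, so $\phi<0$. Move from the first end toward the first zero of $\phi$. Along the way, $x_{j+1}$ is continuous and tends to $-\infty$. It therefore covers $W$, which proves the claim.

*Step 2: leaving the fixed point.* Put $\beta=2^{-k}\alpha_1$. The interval $[0,\beta]$ is $0$-good. Suppose that it is $j$-good for some $j\ge1$. For $i<j$, the continuous function $x_i$ avoids the gap and equals $h$ at zero, so it stays in $I_1$. Lemma 3.2(d,e) gives

$$
1\ge|x_j(\beta)-x_{j-1}(\beta)|\ge2^{j-1}\beta^r.
$$

Hence there is a least $j\ge1$ for which $[0,\beta]$ is not $j$-good, and $j=O(k)$.

For this $j$, the state $x_j$ starts at $h$. It is continuous up to the first zero of $\phi_\alpha(x_{j-1})$, and it tends to $-\infty$ there if such a zero exists. Since $[0,\beta]$ is not $j$-good, $x_j$ reaches $\partial W$ at a first point $\beta'\le\beta$. The interval $[0,\beta']$ is $j$-good.

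If $x_j(\beta')=\ell-\delta$, then $x_j([0,\beta'])\supset I_0$. If $x_j(\beta')=h+\delta$, we use that $\phi_\alpha(x_j)$ is positive at $0$ and negative at $\beta'$. Before its first zero, $x_{j+1}$ runs continuously from $h$ to $-\infty$. Thus some $(j+1)$-good subinterval is mapped onto $I_0$ by $x_{j+1}$.

In either case, Step 1 gives an $i$-good interval $J\subset[0,\beta]$ with $x_i(J)=W$ and $i\le j+2$. We choose $C_0$ so that $j+2\le C_0k=K$ for every $k\ge1$.

*Step 3: prescribing the code.* Apply Step 1 at the indices $i,\dots,m-1$. Use the bits of $\sigma$ at $K+1,\dots,K+v$, and the bit $1$ elsewhere. We obtain an $m$-good interval $J\subset[0,2^{-k}]$ with $x_m(J)=W$, all of whose points have code $\sigma$. The pivot bound follows from Lemma 3.2(a) and (8).

On $J$, the regularity estimate gives $|x_{j+1}'|=O(1+|x_j'|)$, so $|x_m'|\le2^{O(m)}$. Hence $J$ has length at least $2^{-O(m)}$ and contains a positive dyadic number with $O(m)$ bits. ∎

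### B.3 Iteration Counts

We use the standard characterization of preconditioned conjugate gradients. The $j$-th error is $p(M^{-1}A)A^{-1}f$, where $p$ minimizes its $A$-norm among polynomials of degree at most $j$ with $p(0)=1$. The residual is $p(AM^{-1})f$.

**Lemma B.1.** *Let $n$ exceed a suitable absolute constant, let $\alpha>0$, and put $\rho=\sqrt{1+2/\alpha}$. Suppose that a real polynomial $p$ of degree at most $j$ satisfies $p(0)=1$ and*

$$
\big\|p\big(T(T+\alpha I)^{-1}\big)\mathbf 1\big\|\le\sqrt n/2.
$$

*Then $j\ge n/(328\pi\rho)$.*

**Proof.** Clearly $j\ge1$. Put $\lambda(\theta)=1-\cos\theta$ and $\theta_i=i\pi/(n+1)$. The eigenvalues of $T$ are $\lambda(\theta_i)$. In the orthonormal sine eigenbasis, the $i$-th coefficient of $\mathbf 1$ is $\sqrt{2/(n+1)}\cot(\theta_i/2)$ for odd $i$ and zero for even $i$.

Let $y=\mathbf 1-p(T(T+\alpha I)^{-1})\mathbf 1$. For odd $i$, its coefficient is $H(\theta_i)$, where

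$$
H(\theta)=\sqrt{\frac2{n+1}}\left[1-p\!\left(\frac{\lambda(\theta)}{\lambda(\theta)+\alpha}\right)\right]\cot\frac\theta2.
$$

The first coefficient of $\mathbf 1$ is asymptotic to $(2\sqrt2/\pi)\sqrt n$, so it exceeds $5\sqrt n/6$ for large $n$. The hypothesis therefore gives

$$
H(\theta_1)\ge\frac{\sqrt n}{3},\qquad\sum_{i\text{ odd}}H(\theta_i)^2=\|y\|^2\le\frac{9n}{4}.
\tag{9}
$$

Define $\psi\in[0,\pi]$ by $\tan(\psi/2)=\rho\tan(\theta/2)$. Then

$$
0<\frac{d\psi}{d\theta}\le\rho,\qquad
\frac{\lambda}{\lambda+\alpha}=\frac{2}{2+\alpha}\sin^2\frac\psi2,\qquad
\cot\frac\theta2=\rho\cot\frac\psi2.
$$

Since $p(0)=1$, the function $H$ is $\sin\psi$ times a polynomial of degree at most $j-1$ in $\cos\psi$. It is thus an odd trigonometric polynomial of degree at most $j$ in $\psi$. With $B=\max_{[0,\pi]}|H|$, Bernstein's inequality gives $|dH/d\psi|\le jB$, and hence $|dH/d\theta|\le j\rho B$.

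It follows that $|H|\ge B/2\ge\sqrt n/6$ on a subinterval of $[0,\pi]$ of length $1/(2j\rho)$. This subinterval contains at least $(n+1)/(4\pi j\rho)-1$ points $\theta_i$ with odd $i$. By (9), it contains at most $81$. The claim follows. ∎

**Proof of Proposition 3.4.** Choose $C_1$ large enough that the construction fits in $n$ rows and Lemma B.1 applies.

*Conditioning.* The edges of weight $\eta$ form a matching, so they contribute at most $\eta$ to $\|G-I\|$. Remove them. In each diamond, replace the two wing basis vectors by their normalized sum and difference.

The difference is now coupled only to the exit, and the exit only to the difference. The coupling is $\sqrt2$ times the diamond weight, so its absolute value is below $\sqrt{15/16}$. The sum is coupled only to the entry, with weight $\sqrt2/4$.

Outside these isolated pairs, every off-diagonal absolute row sum is at most $7/8$. The largest cases are $3/4+1/8$ at an end of a fold and $1/2+\sqrt2/4$ at the entry of a reader's diamond. Therefore

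$$
\|G-I\|\le\sqrt{15/16}+\eta<0.98.
$$

The spectrum of $G$ lies in $(0.02,1.98)$, which gives the condition number bound.

Up to a permutation, $A=G'\oplus T$, where $G'$ is $G$ without the isolated points of column $15$. Hence $A$ is positive definite and $\|A\|\le2$. On the tridiagonal block, (1) is the exact Cholesky factorization of $T+\alpha I$. It always succeeds, so $S(A)=S(G)$.

*(a)* By Lemma 3.3(a), the copy of $Z_m$ succeeds exactly when $\alpha$ has a code. In that case, the shorter chains succeed too, and they deliver the corresponding states to the readers. By Lemma 3.1, all readers succeed exactly when the code satisfies $\Gamma$.

*(b)* At $\alpha_\sigma$, Lemmas 3.1 and 3.3 show that all pivots of $G'$ lie between a positive absolute constant and $2$. Each $u_{ij}$ is either an edge weight or, in a fold, equal to $(1-\chi/x)/4$. Thus the entries of $L$ are bounded on this block, and so is $\|L\|$.

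An entry of $L^{-1}=\sum_{i\ge0}(I-L)^i$ is a sum, over increasing paths, of products of entries of $I-L$. The wings of a diamond have equal pivots, equal entry weights and opposite exit weights. Switching wings in the first diamond that a path crosses completely therefore changes the sign of its contribution. All such paths cancel in pairs.

The remaining paths have bounded length, because every cell contains a diamond. The graph has bounded degree, so $L^{-1}$ has bounded absolute row and column sums. Consequently, $\|M\|$ and $\|M^{-1}\|$ are bounded by absolute constants on the block $G'$.

On the Poisson block, $\lambda_{\min}(T)\ge2/(n+1)^2\ge n^{-2}$, and (5) gives $\alpha_\sigma\le n^{-3}$. The eigenvalues of $M^{-1}A$ on this block thus lie in $[1-1/n,1]$. Its whole spectrum lies in $[a_0,a_1]$ for absolute constants $0<a_0<1<a_1$.

Take $p(\xi)=(1-\xi)(1-\xi/a_1)^{j-1}$. The initial error has $A$-norm at most $\sqrt{50}\,\|f\|$ on $G'$ and at most $n\|f\|$ on $T$. On the latter block, $|1-\xi|\le1/n$. Since $M^{-1}A$ is self-adjoint in the $A$-inner product, the $j$-th error has $A$-norm

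$$
O\big((1-a_0/a_1)^{j-1}\big)\,\|f\|.
$$

The residual norm is at most $\sqrt2$ times this, which proves (b).

*(c)* A breakdown costs $N$. Otherwise, at the stopping step, the residual has norm at most $\sqrt{18n}/10<\sqrt n/2$. Its restriction to the Poisson block satisfies the hypothesis of Lemma B.1, with $\rho\le\sqrt{1+2/\alpha_1}$. This proves (c). ∎

## C Proofs in Section 4

**Proof of Theorem 4.1.** Perform (1) by updating the trailing submatrix after each pivot. Before step $i$, write its entries as $P_{ab}/Q$ with a common denominator, where $P_{ab}$ and $Q$ are polynomials in $\alpha$. Initially $Q=1$. After the step, the denominator is $QP_{ii}$, and the numerators on the pattern are $P_{ab}P_{ii}-P_{ia}P_{ib}$.

The degrees at most double at each step, so the numerator of $d_i$ has degree at most $2^{i-1}$. It is nonzero because $d_i\sim\alpha$ as $\alpha\to\infty$. The factorization succeeds exactly when these $N$ numerators are all positive. They have fewer than $2^N$ zeros in total, which gives the upper bound.

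For the lower bound, let $\Gamma$ consist of one tautological clause, and take

$$
k=v=\lfloor n/(2C_1)\rfloor.
\tag{10}
$$

Condition (5) holds for large $n$. By Proposition 3.4(a), all $2^v$ shifts $\alpha_\sigma$ lie in $S(G)$. The code is locally constant, so they lie in different components. At $\alpha=0$, every state equals $h$, and hence $0\in S(G)$. ∎

**Proof of Theorem 4.2.** We reduce from 3-SAT. Fix $\gamma$. Given $\Gamma$, choose a polynomially large integer

$$
k\ge\max\{v,(2C_1q)^{1/\gamma}\},\qquad\text{and put } n=\lceil k^{1+\gamma}\rceil.
$$

If $k$ also exceeds a constant depending on $\gamma$ and $\epsilon$, then (5) holds, $k\ge N^{1-\gamma}$, and $cN>C\log(1/\epsilon)$. The matrices $A$ and $G$ can be written down in polynomial time.

If $\Gamma$ is satisfiable, Proposition 3.4 gives a successful shift at most $2^{-k}$ with loss at most $C\log(1/\epsilon)$. If it is unsatisfiable, no shift in $[0,\alpha_1]$ succeeds, and every shift has loss at least $cN$. This proves (a) and (d).

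Suppose that $\Psi$ satisfies (7). If $\Gamma$ is satisfiable, the output of $\Psi$ has loss at most $cN/2$. By (6), its code satisfies $\Gamma$, and Lemma 3.3(a) recovers this code in polynomial time. We can therefore decide 3-SAT by running the decoder within its time bound and accepting exactly when it returns a satisfying assignment. The same argument applies to circuits. This proves (b).

For (c), remove repeated clauses, so that $q\le8v^3$. Take $k=v$ and $n=\lceil16C_1v^4\rceil$. Condition (5) holds for large $v$, and all shifts $\alpha_\sigma$ lie in $2^{-p}\mathbb Z\cap[0,1]$ for some $p=O(v)$. The preceding argument would then decide 3-SAT in time $2^{o(v)}$. ∎

**Proof of Theorem 4.3.** For the lower bounds, choose $k$ and $v$ as in (10). Let $\tau_{i,1}$ and $\tau_{i,0}$ be the tasks of the one-clause formulas $X_i$ and $\neg X_i$, with the literal repeated three times. Proposition 3.4(b) and (6) give

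$$
\mathcal L_\epsilon(\tau_{i,\sigma_i};\alpha_\sigma)\le C\log(1/\epsilon),
\qquad
\max_{e\in\{0,1\}}\mathcal L_\epsilon(\tau_{i,e};\alpha)\ge cN\quad\text{for all }\alpha\ge0.
\tag{11}
$$

*(a)* By (11), the shifts $\alpha_\sigma$ realize all patterns on $\tau_{1,1},\dots,\tau_{v,1}$ at the threshold $cN/2$. The pseudo-dimension is therefore at least $v=\Omega(N)$.

For the upper bound, we count sign changes as in [4]. Fix a task. By the proof of Theorem 4.1, the entries of $M$ are rational functions of $\alpha$ of degree $2^{O(N)}$. For $j\le N$, let $V_j$ have columns $(M^{-1}A)^iM^{-1}f$, $0\le i<j$.

Consider $\alpha\in S(A)$. If $\det(V_j^TAV_j)=0$, the exact solution has been reached before step $j$. Otherwise the $j$-th iterate is

$$
\hat u_j=V_j(V_j^TAV_j)^{-1}V_j^Tf.
$$

The loss is thus determined by the signs of the pivot numerators, of these determinants, and of $\|f-A\hat u_j\|^2-\epsilon^2\|f\|^2$ where defined. Taking common denominators, inverses and powers up to $N$ increases degrees only by factors polynomial in $N$. These at most $3N$ rational functions therefore have degree $2^{O(N)}$.

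Hence $[0,\infty)$ splits into $2^{O(N)}$ points and intervals, on each of which the loss is constant. Any $d$ tasks admit at most $d\,2^{O(N)}$ loss vectors. Realizing $2^d$ patterns forces $d=O(N)$.

*(b)* Draw $\sigma$ uniformly from $\{0,1\}^v$. Let $P_\sigma$ give mass $\mu=1/\max\{v,2t\}$ to each $\tau_{i,\sigma_i}$. Give the remaining mass to $(I,\mathbf 1)$, whose loss is always $1$. By (11), $R^*\le C\log(1/\epsilon)$.

Each index $i$ is absent from the sample with probability at least $1-t\mu\ge1/2$. Conditional on its absence, $\sigma_i$ is uniform and independent of $\hat\alpha$. By (11), the conditional expected loss on $\tau_{i,\sigma_i}$ is at least $cN/2$. Averaging over $\sigma$ gives

$$
\mathbb E\,R(\hat\alpha)\ge\frac{v\mu\,cN}{4}\ge c'N\min\{1,N/t\}.
$$

Some fixed $\sigma$ therefore satisfies the same bound.

*(c)* We use the following case of the relative deviation bound of [9]. Consider a class of $[0,1]$-valued functions of pseudo-dimension at most $d$, where $d\ge1$, and let $0<\nu\le1/2$. There is an absolute constant $C''\ge2$ such that, if $t\ge C''\nu^{-1}d\log(1/\nu)$, then with probability at least $1-\nu$ the true mean $E$ and empirical mean $\hat E$ of every function satisfy

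$$
|E-\hat E|\le\frac{E+\hat E+\nu}{6}.
$$

Apply this to $\mathcal L_\epsilon/N$, with $d=O(N)$ from (a) and $\nu=C''d\log t/t$. If $\nu>1/2$, the claim follows from $R\le N$. Otherwise the sample condition holds, because $\nu\ge1/t$.

On the good event, $E\le(7\hat E+\nu)/5$ and $\hat E\le(7E+\nu)/5$ for every shift. An empirical minimizer therefore satisfies $R(\hat\alpha)\le2R^*+\nu N$. The complementary event contributes at most $\nu N$ to the expectation, which proves (c). ∎
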